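# Recursive Robust Maximum Likelihood Estimation with Horizon-Free Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust maximum likelihood estimate of Calafiore and El Ghaoui is computed from a semidefinite program that grows with every measurement. We show that it can be tracked recursively for an unlimited time. Each measurement may have its own structured linear-fractional uncertainty, uncoupled from the others. For $n$ parameters, our randomized recursion stores $O(n\log^4 n/\epsilon^2)$ measurements and polynomially many (in $n$) further real numbers, in expectation. At each time its expected robust cost is within a factor $1+\epsilon$ of the batch optimum, provided that the data do not depend on its random choices. The bounds do not involve elapsed time, conditioning or excitation, and they hold with arbitrary forgetting factors. Conversely, for $\epsilon$ between a multiple of $(\log n)/n$ and a small constant, an estimator whose remaining state has polynomially many bits must store $\Omega(n/\epsilon^2)$ measurements.

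*Key words:* Robust estimation, Recursive least squares, Semidefinite programming, Randomized algorithms, Memory lower bounds.

## 1 Introduction

Least squares estimation is recursive: one information matrix summarizes any number of measurements. This property is lost when the regression matrix and the noise covariance are uncertain. The robust maximum likelihood (RML) estimate of Calafiore and El Ghaoui [5], which builds on robust least squares [8], requires a semidefinite program (SDP) that contains all past data. The least favorable perturbation of an old measurement depends on the current estimate, so it cannot be fixed on arrival.

A recursive scheme is suggested in [5, Remark 7], and its analysis is left open. It feeds back a linear unbiased estimate together with an uncertain covariance, whose description grows at every step. We study the underlying question for the full nonlinear RML estimate: *how much of the past must be kept in order to do nearly as well as the batch estimate?*

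An approximate recursion for unstructured uncertainty appears in [13], and the robust filters of [7,12] optimize one step at a time. To our knowledge, no such method comes with a guarantee relative to the batch optimum under general structured uncertainty.

The closest quantitative results concern sparsification. The RML cost is a sum of squared seminorms. Jambulapati, Lee, Liu and Sidford [10, Theorem 1.7] approximate any such sum uniformly with $n^{3/2}/\epsilon^2$ terms, up to logarithmic factors. Repeated merging [3] makes their construction recursive, with memory that grows with time. Near-linear online sampling is known for quadratic costs [6] and hypergraph energies [15]. Those bounds contain the logarithm of a condition number, which is necessary if stored data are never discarded [6]. With a forgetting factor, this logarithm grows linearly in time.

Our main result, Theorem 5, is near-linear in $n$ and independent of both time and conditioning. It covers every linear-fractional model for which the SDP of [5] is feasible, as long as different measurements have uncoupled uncertainties and the data are independent of the estimator's random choices. Unlike [10], we approximate the minimizer's cost rather than the whole cost function. Theorem 9 gives a lower bound of the same order, up to logarithms, for estimators with polynomially many additional bits.

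The construction borrows leverage sampling with a determinant potential [6,15], resampling of stored data [11], the stability of regularized minimization [4,14], and the mistake-bound argument of $p$-norm learning algorithms [9]. The main new step lets old measurements revise their contributions to an information matrix. We show that $O(\log n)$ revisions suffice for each halving of a measurement's sampling probability, and that obsolete contributions can be deleted without any accumulation of error.

*Notation.* $X\succ0$ and $X\succeq0$ denote positive definiteness and semidefiniteness. For a matrix, $\|X\|_p$ is the Schatten $p$-norm. All constants in $O(\cdot)$ are absolute. In the upper bounds, arithmetic is exact and SDPs are solved exactly.

## 2 Problem Statement

At time $i$ we observe $y_i\sim N(C_i(\Delta_i)x,D_i(\Delta_i))$, where $x\in\mathbb R^n$ is unknown. The noises are independent, and each $\Delta_i$ ranges over its own uncertainty set. A *measurement* means the reading $y_i$ together with its model. Put $d=n+1$ and $z=[x^T\ 1]^T$. The whitened residual is $E_i(\Delta_i)z$, where

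$$E_i(\Delta)=D_i^{-1/2}(\Delta)\,[\,C_i(\Delta)\ \ -y_i\,].$$

As in [5], the criterion is the worst case of the squared residual, which is the quadratic part of the negative log-likelihood.

### 2.1 LFT Uncertainty Models

Dropping the time index, let $E(\Delta)=E+L\Delta(I-H\Delta)^{-1}R$ be a linear-fractional transformation (LFT). Here $\Delta$ belongs to a given subspace and has spectral norm at most one. Admissible scalings are triples with $S\succ0$, $T\succ0$, and with $T\Delta=\Delta S$ and $G\Delta^T+\Delta G^T=0$ on that subspace. Define

$$V=\begin{bmatrix}E\\R\end{bmatrix},\qquad 
\Theta=\begin{bmatrix}I-LTL^T&-L(TH^T+G)\\-(HT+G^T)L^T&S-HTH^T-HG-G^TH^T\end{bmatrix}.$$

Let $\mathcal T$ be the convex set of positive definite matrices $\Theta$ obtained in this way. We assume that it is nonempty, which is the feasibility condition of [5, Theorem 3]. The robust cost of the measurement is

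$$f(z)=\inf_{\Theta\in\mathcal T}z^TV^T\Theta^{-1}Vz. \tag{1}$$

By that theorem, $f(z)\ge\max_\Delta\|E(\Delta)z\|^2$, with equality for unstructured uncertainty.

With separate scalings for each measurement, the batch RML problem is

$$F_t^*=\min_{z_d=1}F_t(z),\qquad F_t(z)=z^TB_0z+\sum_{i=1}^tf_i(z).$$

The matrix $B_0\succ0$ represents a Gaussian prior and a positive additive constant. No upper bound below depends on $B_0$. It may therefore be arbitrarily small, and an uncertain prior may be entered as the first measurement.

We fix $0<\epsilon\le1$ and an arbitrary measurement sequence, unknown to the estimator. Expectations refer to the estimator's random choices. The goal is

$$\mathbf E\,F_t(\hat z_t)\le(1+\epsilon)F_t^*\qquad\text{for every }t. \tag{2}$$

### 2.2 Duality Lemma

The infimum in (1) can be replaced by a maximum over information matrices.

**Lemma 1** *The set*

$$\mathcal Q=\{V^TYV:\ Y\succeq0,\ \operatorname{tr}(Y\Theta)\le1\text{ for all }\Theta\in\mathcal T\}$$

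*is compact and convex, and has a semidefinite representation of size polynomial in that of the LFT. For every $Z\succeq0$,*

$$\max_{Q\in\mathcal Q}\operatorname{tr}(ZQ)=\inf\{\tau>0:\ VZV^T\prec\tau\Theta\text{ for some }\Theta\in\mathcal T\}. \tag{3}$$

*In particular, $f(z)=\max_{Q\in\mathcal Q}z^TQz$.*

The proof is in Appendix A. It follows that $\sqrt{f_i}$ is a seminorm. For $A\succ0$, define the *robust leverage*

$$\tau_i(A)=\max_{Q\in\mathcal Q_i}\operatorname{tr}(A^{-1}Q).$$

It is nonincreasing in $A$ and satisfies

$$f_i(z)\le\tau_i(A)\,z^TAz. \tag{4}$$

By (3), it is computed from a matrix inequality of the same form as the one used for robust linear estimation in [5, Theorem 5]. Measurements with $f_i\equiv0$ will be ignored.

The accuracy and memory proofs below use only that $\mathcal Q_i$ is a compact convex set of semidefinite matrices. They therefore also apply to the exact worst-case cost, with $\mathcal Q_i=\operatorname{conv}\{E_i(\Delta)^TE_i(\Delta)\}$, although the subproblems need not then be tractable.

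## 3 Recursive Robust Estimation

### 3.1 Estimation from a Sample

We first give a condition under which a random subset of the data is enough.

**Lemma 2** *Fix $t$ and $\beta\ge1$. Let $\Omega\succ0$ and $p_1,\dots,p_t\in(0,1]$ be random, with*

$$\mathbf E\,z^T\Omega z\le\beta F_t(z)\ \text{ for all }z,\qquad p_i\ge\min\{1,\,18\beta\tau_i(\Omega)/\epsilon^2\}. \tag{5}$$

*Let the $U_i$ be uniform on $[0,1]$, independent of each other and of $(\Omega,p)$. Then (2) holds at time $t$ for*

$$\hat z_t=\arg\min_{z_d=1}\Big\{z^TB_0z+\sum_{i:\,U_i\le p_i}\frac{f_i(z)}{p_i}+\frac{\epsilon}{3\beta}\,z^T\Omega z\Big\}. \tag{6}$$

**PROOF.** Put $\lambda=\epsilon/(3\beta)$ and condition on $(\Omega,p)$. Take $i$ with $p_i<1$ and fix all the other sampling decisions. Let $z^+$ and $z^-$ be the minimizers with and without measurement $i$. Write $h=z^+-z^-$, $a=\sqrt{f_i(z^-)}$ and $b=\sqrt{f_i(z^+)}$.

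Each of the two objectives is a convex function plus $\lambda z^T\Omega z$. Each therefore exceeds its minimum by at least $\lambda h^T\Omega h$ at the other minimizer. Adding these two inequalities gives

$$2\lambda\,h^T\Omega h\le(a^2-b^2)/p_i.$$

The triangle inequality, (4) and (5) now yield

$$(a-b)^2\le f_i(h)\le\tau_i(\Omega)\,h^T\Omega h\le\frac{\epsilon}{12}(a^2-b^2).$$

Hence $b\le a\le\rho b$, where $\rho=(12+\epsilon)/(12-\epsilon)$. Since $z^+$ does not depend on $U_i$,

$$\mathbf Ef_i(\hat z_t)\le\rho^2\,\mathbf Ef_i(z^+)=\rho^2\,\mathbf E\big[\mathbf 1_{U_i\le p_i}f_i(\hat z_t)/p_i\big].$$

The inequality between the outer terms is trivial when $p_i=1$.

Sum over $i$, remove the conditioning, and compare the objective in (6) at $\hat z_t$ with its value at the batch minimizer. This gives

$$\mathbf EF_t(\hat z_t)\le\rho^2(1+\epsilon/3)F_t^*.$$

The factor on the right is convex in $\epsilon$, equals $1$ at $\epsilon=0$, and is less than $2$ at $\epsilon=1$. It is thus at most $1+\epsilon$. □

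Problem (6) is an SDP of the batch form that involves only the sampled measurements. An erased measurement cannot be recovered, so a recursion must maintain (5) with probabilities that never increase.

### 3.2 A Recursion with Quadratic Memory

Let $J_i$ maximize the determinant over $\mathcal Q_i$, the determinant being taken on the sum of the ranges of the members of $\mathcal Q_i$. As in John's ellipsoid theorem, first-order optimality gives $\operatorname{tr}(J_i^\dagger Q)\le d$, and hence $Q\preceq dJ_i$, for all $Q\in\mathcal Q_i$. Set

$$B_t=B_{t-1}+J_t.$$

This sequence is deterministic and nondecreasing. Since $\tau_i(B_t)\le d\operatorname{tr}(B_t^{-1}J_i)$, we have

$$z^TB_tz\le F_t(z)\le d\,z^TB_tz,\qquad\sum_{i\le t}\tau_i(B_t)\le d^2. \tag{7}$$

**Theorem 3** *Draw $U_i$ when measurement $i$ arrives, and store the measurement as long as $U_i\le p_i=\min\{1,18\tau_i(B_t)/\epsilon^2\}$. The estimate (6), with $\Omega=B_t$ and $\beta=1$, satisfies (2). At every time, the expected number of stored measurements is at most $18d^2/\epsilon^2$.*

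**PROOF.** The probabilities are nonincreasing in $t$. Apply Lemma 2 and (7). □

**Remark 4** *This recursion can require order $d^2/\epsilon^2$ measurements. Let $n=2q$. For each $s\le q$, take $m$ measurements with*

$$\mathcal Q=\operatorname{conv}\{e_se_s^T,\ e_{q+1}e_{q+1}^T,\dots,e_{2q}e_{2q}^T\}.$$

*Each gives coordinate $s$ a weight of only $1/(q+1)$ in $B_t$. The total leverage is therefore at least $q(q+1)-o(1)$ as $m\to\infty$. A better allocation would favor coordinate $s$, but this becomes apparent only after other measurements have arrived.*

### 3.3 A Recursion with Near-Linear Memory

We now allow measurements to revise their contributions. Put

$$\ell=\lceil\log_2d\rceil,\qquad K=512\ell,\qquad N=8Kd^3,\qquad\beta=2+K\big(1+\log_2(Nd)\big).$$

Besides $B_t$, the estimator keeps a *bank*, which is a finite list of semidefinite $d\times d$ matrices. At time $t$, the *score* of a matrix $X$ is $\operatorname{tr}(B_t^{-1}X)$. The *reference matrix* $A$ is $B_t$ plus the sum of the $N$ bank members of highest score, or of all members if there are fewer. Ties are broken by age, and $A$ is recomputed whenever the bank changes.

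Measurement $i$ carries an integer *level* $j_i$ and three matrices $P_i,M_i,X_i$. They will always satisfy

$$\tau_i(P_i)\le2^{-j_i},\qquad M_i\succeq P_i/2. \tag{8}$$

Its sampling probability is

$$p_i=\min\{1,\,72K\beta\,2^{-j_i}/\epsilon^2\}.$$

We call the measurement *stale* if

$$2^{j_i}\tau_i(B_t)<d\qquad\text{and}\qquad\operatorname{tr}(A^{-1}X_i)<1/4. \tag{9}$$

Measurement $t$ is processed as follows.

1. Form $B_t$ and delete the bank members whose score is below $1/N$.

2. Let $j_t$ be the largest integer with $\tau_t(B_t)\le2^{-j_t}$. Set $P_t=B_t$, $M_t=B_t/2$ and $X_t=0$. Independently draw a uniform $U_t$ and Poisson counts $\nu_{tjk}$ of mean $2^{-j}$, for $j\ge j_t$ and $1\le k\le K$. Almost surely only finitely many counts are nonzero, and only these are recorded.

3. While some stored measurement is stale, take the one with the smallest index $i$. Replace $M_i$ by $M_i+A$, and perform one of two *revisions*.

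   * *Proposal.* If $\tau_i(M_i)\ge2^{-j_i-1}$, set
   $$X_i=\arg\min\Big\{\|P_i^{-1/2}XP_i^{-1/2}\|_{1+1/\ell}:\ X\in2^{j_i}\mathcal Q_i,\ \operatorname{tr}(M_i^{-1}X)\ge\tfrac12\Big\}. \tag{10}$$
   If this is the $k$th proposal of $i$ at this level, add $\nu_{ij_ik}$ copies of $X_i$ to the bank.

   * *Promotion.* Otherwise increase $j_i$ by one, set $P_i=M_i$, halve $M_i$, and set $X_i=0$.

4. Let $\Omega_t$ be $2B_t$ plus the sum of all bank members. Output (6) with $\Omega=\Omega_t$.

A measurement is erased as soon as $U_i>p_i$ and all its unused counts at levels $j\ge j_i$ are zero. Both revisions preserve (8). The determinant and Schatten norm problems have standard semidefinite representations [2].

**Theorem 5** *For every measurement sequence as in Section 2, this recursion satisfies (2). At every time:*

*(a) the expected number of stored measurements is $O(d\log^4d/\epsilon^2)$;*

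*(b) the expected number of matrices in the bank is $O(d^5\log^2d)$;*

*(c) apart from (6), the update solves an expected number of SDPs that is polynomial in $d$ and $1/\epsilon$, each involving a single measurement.*

*These counts do not depend on $t$, on $B_0$, or on the data and their uncertainty models.*

### 3.4 Analysis of the Recursion

We analyze the process in which no measurement is ever erased. A measurement that qualifies for erasure never again changes the bank or enters (6). Keeping it therefore changes neither the output nor the revisions of the other measurements. In this process, all levels and matrices depend on the Poisson counts alone, and so are independent of the $U_i$.

**Lemma 6** *A measurement makes at most $K$ proposals at any one level. At the end of time $t$, $P_i\preceq4K\Omega_t$ for every $i\le t$.*

**PROOF.** Fix a measurement and a level, so that $P=P_i$ is constant. Let $X$ and $X'$ be consecutive proposals, and put $Y=P^{-1/2}XP^{-1/2}$ and $Y'=P^{-1/2}X'P^{-1/2}$. By (8), both have trace at most one.

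Let $M'$ be the value of $M_i$ used to choose $X'$. It dominates the reference matrix for which $X$ was stale. By (9) and (10),

$$\operatorname{tr}\big(M'^{-1}(X'-X)\big)\ge1/4.$$

Since $M'\succeq P/2$, this gives $\|Y'-Y\|_1\ge1/8$. With $p=1+1/\ell$, Hölder's inequality gives

$$\|Y'-Y\|_p\ge d^{-1/(\ell+1)}/8\ge1/16.$$

Within a level $M_i$ increases, so the feasible sets in (10) shrink. The midpoint of $X$ and $X'$ was therefore feasible when $X$ was chosen, and $\|(Y+Y')/2\|_p\ge\|Y\|_p$. The inequality of Ball, Carlen and Lieb [1] states, for $1<p\le2$, that

$$\frac{\|Y\|_p^2+\|Y'\|_p^2}{2}\ge\Big\|\frac{Y+Y'}2\Big\|_p^2+(p-1)\Big\|\frac{Y-Y'}2\Big\|_p^2.$$

Thus $\|Y'\|_p^2\ge\|Y\|_p^2+1/K$. These squared norms lie in $(0,1]$, which proves the first assertion.

Now consider a reference matrix $A$ formed at some time $s\le t$. It consists of $B_s\preceq B_t$ and at most $N$ bank members. Each of these members either remains in the bank or was deleted at a time $u\le t$. In the second case it is dominated by $B_u/N\preceq B_t/N$. Consequently

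$$A\preceq\Omega_t,$$

however many deletions have occurred in total.

Initially $P_i=B_i\preceq\Omega_t$. Suppose that a level begins with $P_i\preceq2(K+1)\Omega_t$. During the level, $M_i$ equals $P_i/2$ plus at most $K+1$ reference matrices, so $M_i\preceq2(K+1)\Omega_t$. The next $P_i$ inherits this bound, and induction completes the proof. □

**PROOF of Theorem 5.** Fix $t$ and write $\bar\tau_i=\tau_i(B_t)$. These numbers are deterministic and positive, and their sum is at most $d^2$.

A revision at level $j$ and time $s\le t$ requires $2^j\bar\tau_i\le2^j\tau_i(B_s)<d$. By Lemma 6, the number of revisions up to time $t$ is therefore bounded. In particular, Step 3 terminates.

Reveal each Poisson count only when it is used. A proposal is determined by the counts revealed earlier. Conditionally on those counts, its own count and all other unused counts retain their independent Poisson laws.

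*Accuracy.* Every bank member at the end of time $t$ has score at least $1/N$. For the newly added members this follows from (10) and $M_i\succeq B_t$. A member contributed by measurement $i$ at level $j$ therefore has

$$1/N\le2^j\bar\tau_i<d. \tag{11}$$

This deterministic range contains at most $1+\log_2(Nd)$ levels. A proposal $X\in2^j\mathcal Q_i$ adds, in conditional expectation, $2^{-j}z^TXz\le f_i(z)$ to the quadratic form of the bank. Lemma 6 and (7) give

$$\mathbf E\,z^T\Omega_tz\le\beta F_t(z). \tag{12}$$

Lemma 6 and (8) also give $\tau_i(\Omega_t)\le4K2^{-j_i}$. Thus (5) holds, and Lemma 2 proves (2).

*Size of the bank.* By (11), the expected size is at most

$$K\sum_{i\le t}\ \sum_{j:\,2^{-j}\le N\bar\tau_i}2^{-j}\le2KNd^2.$$

This proves (b).

*Sum over the levels.* We claim that, at the end of time $t$,

$$\mathbf E\sum_{i\le t}2^{-j_i}\le5d+5d\ln(\beta d). \tag{13}$$

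No measurement is stale at that moment. Those with $2^{j_i}\bar\tau_i\ge d$ contribute at most $d$ to the sum. Call the others *active*, and let $W$ be their contribution. An active measurement has $\operatorname{tr}(A^{-1}X_i)\ge1/4$, and hence $2^{-j_i}\le4\bar\tau_i$. In particular, $W\le4d^2$ always.

Call a proposal made by time $t$ *large* if $\operatorname{tr}(B_t^{-1}X)\ge1/4$. Since $B_t$ is deterministic, this is decided before the proposal's count is revealed. The current proposal of each active measurement is large. The expected number of copies of large proposals is at most

$$K\sum_{i\le t}\ \sum_{j:\,2^{-j}\le4\bar\tau_i}2^{-j}\le8Kd^2=N/d.$$

There are more than $N$ such copies with probability at most $1/d$. That event contributes at most $4d$ to $\mathbf EW$.

Let $A_*$ be $B_t$ plus all copies of large proposals. None of these copies has been deleted, so $A_*\preceq\Omega_t$. If there are at most $N$ of them, all enter the final reference matrix, and $A_*\preceq A$. On that event,

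$$W\ln(5/4)\le\sum_{\text{large }e}2^{-j(e)}\ln\big(1+\operatorname{tr}(A_*^{-1}X_e)\big), \tag{14}$$

where $j(e)$ and $X_e$ are the level and matrix of proposal $e$.

To bound the right side, build $A_*$ from $B_t$ in the order of the proposals. Let $A'$ be the partial sum before a large proposal $X$, whose count $\nu$ has mean $\mu$. The function

$$g(k)=\ln\big(1+\operatorname{tr}((A'+kX)^{-1}X)\big)$$

is nonincreasing. Since $\det(I+Z)\ge1+\operatorname{tr}Z$ for $Z\succeq0$,

$$\ln\det(A'+\nu X)-\ln\det A'\ge\sum_{k=0}^{\nu-1}g(k)\ge\nu g(\nu-1),$$

the last term being zero when $\nu=0$. For a Poisson variable, $\mathbf E[\nu g(\nu-1)]=\mu\,\mathbf Eg(\nu)$. Moreover, $A'+\nu X\preceq A_*$. Summing over the large proposals, the expectation of the right side of (14) is at most

$$\mathbf E\ln\det(B_t^{-1}A_*)\le\ln\det(B_t^{-1}\,\mathbf E\Omega_t)\le d\ln(\beta d).$$

Here we used concavity, (12) and (7). Since $1/\ln(5/4)<5$, this proves (13).

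*Stored measurements and work.* Put $\Gamma=2K+72K\beta/\epsilon^2$. Given the revealed counts, the unused counts of measurement $i$ at levels $j\ge j_i$ have total mean at most $2K2^{-j_i}$. The measurement is thus stored with conditional probability at most $\Gamma2^{-j_i}$. Since $\Gamma=O(\log^3d/\epsilon^2)$, (13) proves (a). The same bound covers the number of nonzero counts that must be kept.

Likewise, a measurement that begins an update at level $j$ qualifies for storage at level $j+s$ with conditional probability at most $\Gamma2^{-j-s}$. Each level takes at most $K+1$ revisions, so the measurement undergoes at most $2(K+1)\Gamma2^{-j}$ revisions in expectation. Sum this using (13) at time $t-1$ and the bound $2^{-j_t}\le2d^2$ for the new measurement.

Each revision uses at most two SDPs. Testing (9) needs one leverage $\tau_i(B_t)$ per stored measurement. Computing $J_t$, including its range, takes $O(d)$ SDPs. This proves (c). □

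### 3.5 Forgetting Factors and Confidence

Because the bounds are independent of scaling, old data may be discounted.

**Corollary 7** *Let $\gamma_t\in(0,1]$ be any sequence that does not depend on the estimator's random choices, and redefine $F_t=\gamma_tF_{t-1}+f_t$. The guarantees of Theorems 3 and 5 hold for this cost with the same bounds.*

**PROOF.** Apply the theorems to the costs $f_i/(\gamma_1\cdots\gamma_i)$. Their cumulative cost is a positive multiple of $F_t$. □

**Remark 8** *For $\epsilon\le1/4$, running $2s$ independent copies gives cost at most $(1+6\epsilon)F_t^*$ at any fixed time, except with probability $2^{-s}+se^{-s/3}$.*

*Indeed, by Markov's inequality each of the first $s$ estimates has cost at most $(1+2\epsilon)F_t^*$ with probability at least $1/2$. For fixed $z$, the objective in (6) without its last term is unbiased for $F_t(z)$. By (4) and (5), its variance is at most $\epsilon^2F_t(z)^2/18$. Its median over the other $s$ copies is therefore within a factor $1\pm\epsilon$ of $F_t(z)$, except with probability $e^{-s/3}$. Choose the candidate with the smallest median.*

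## 4 A Lower Bound on Memory

To count information, let the measurements come from a known catalogue of at most $2^b$ entries, so that storing one takes $b$ bits. The estimator reads the sequence once. It may use the catalogue, the current time, a free random string and unlimited computation.

**Theorem 9** *There are absolute constants $c,c_1>0$ with the following property. Suppose that $\epsilon\le c$, and that the integer $b$ satisfies*

$$b\ge c_1\ln(n/\epsilon),\qquad\epsilon n\ge c_1\ln(b/\epsilon).$$

*Then there are a matrix $B_0$ and a catalogue of at most $2^b$ measurements such that any estimator achieving $F_t(\hat z_t)\le(1+\epsilon)F_t^*$ with probability at least $0.99$, for every sequence and time, needs at least $cnb/\epsilon^2$ bits of state.*

*The measurements have size polynomial in $n$, $b$ and $1/\epsilon$. Only their covariances are uncertain, and (1) equals their exact worst-case cost.*

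**PROOF.** *The uncertainty model.* Consider a residual $\operatorname{diag}(\delta)Rz$ with $\|\delta\|_2\le1$. It describes a known regression matrix and a diagonal noise precision of trace at most one. With $v=Rz$, its worst-case cost is $\|v\|_\infty^2$.

An LFT is given by $E=0$, $H=0$, $\Delta=\delta\otimes I$ and $L=\sum_je_j(e_j\otimes e_j)^T$. The scalings $T=I\otimes S$ and $G=0$ yield

$$\Theta=\operatorname{diag}(I-\operatorname{Diag}S,\ S),$$

where $\operatorname{Diag}S$ is the diagonal part of $S$. For $\eta>\|v\|_\infty$, take $S=vv^T/\eta^2+\zeta I$ with $\zeta>0$ small. Then $\Theta\succ0$ and $v^TS^{-1}v<\eta^2$. Hence (1) equals $\|v\|_\infty^2$.

*The catalogue.* Put

$$\theta^{-2}=\lfloor1/(10^4\epsilon)\rfloor,\quad r=\theta^{-4},\quad q=2^{\lfloor b/2\rfloor},\quad m=\lfloor n/2\rfloor,\quad k=n-m.$$

Choose the constants so that $r>3200$, $mrq+2k\le2^b$ and $10r^8b\le e^{\theta^2k/4}$. By Hoeffding's inequality and a union bound, there is a set $\Sigma\subset\{\pm1\}^k$ of size $10r^8b$ with $|\sigma^T\sigma'|\le\theta k$ for all distinct members.

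For $a\le r$ and $g\le q$, choose functions $h_{ag}:\Sigma\to\{0,\pm1\}$ with independent values, each nonzero value having probability $\theta^2/2$. Consider the products of at most four of these functions, with repetitions allowed. Since

$$8(rq)^4e^{-|\Sigma|r^{-8}/2}<1,$$

we can fix the functions so that the average over $\Sigma$ of every such product is within $r^{-4}$ of its expectation.

Write $x=(\xi,u)\in\mathbb R^m\times\mathbb R^k$. For $i\le m$, $a\le r$ and $g\le q$, the catalogue contains a measurement with cost

$$f_{iag}(z)=\max\Big\{2\theta|z_d|,\ \max_{\sigma\in\Sigma}\big|\xi_i-h_{ag}(\sigma)\,\sigma^Tu/k\big|\Big\}^2.$$

It also contains the $2k$ exact measurements with costs $(mr/\epsilon)(u_l\pm z_d)^2$. Let $B_0=\epsilon I/(4d)$.

*The sequence.* Draw $g_{ia}\in\{1,\dots,q\}$ and $\sigma\in\Sigma$ independently and uniformly. First present the $mr$ measurements $f_{iag_{ia}}$. Then present $k$ exact measurements with total cost $(mr/\epsilon)\|u-\sigma z_d\|^2$. By averaging, we can fix the estimator's random string so that it fails on this random sequence with probability at most $0.01$.

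Define

$$s_i=\sum_ah_{ag_{ia}}(\sigma),\qquad w_i=\sum_ah_{ag_{ia}}(\sigma)^2.$$

For every choice of the $g_{ia}$, averaging over $\sigma$ gives

$$\mathbf Ew_i\le2\theta^{-2},\qquad|\mathbf Es_i^2-\theta^{-2}|\le r^{-2},\qquad\mathbf Es_i^4\le3.1\,\theta^{-4}.$$

Hölder's inequality then gives $\mathbf E|s_i|\ge(\mathbf Es_i^2)^{3/2}/(\mathbf Es_i^4)^{1/2}\ge1/(2\theta)$.

*An accurate estimate predicts the signs of the $s_i$.* Let $\Psi(\xi)=\sum_i\Psi_i(\xi_i)$ be the cost of the first $mr$ measurements at $(\xi,\sigma,1)$. When $|\xi_i|\le\theta$, the terms of $f_{iag}$ indexed by $\sigma'\ne\sigma$ are at most $2\theta$. Consequently

$$\Psi_i(\xi_i)\ge\psi_i-2s_i\xi_i+w_i\xi_i^2,\qquad\psi_i=4\theta^2(r-w_i)+w_i, \tag{15}$$

for all $\xi_i$, with equality when $|\xi_i|\le\theta$. Note that $\mathbf E\psi_i\le6\theta^{-2}$.

The minimum $\Psi^*$ satisfies $1\le\Psi^*\le\sum_i\psi_i$. It is attained with $|\xi_i|\le2$, since $\Psi_i(0)\le r<\Psi_i(\xi_i)$ otherwise. At the end of the sequence we therefore have $F_t^*\le(1+\epsilon)\Psi^*$.

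Also, $f_{iag}(0,u,0)\le\|u\|^2$. The triangle and Cauchy–Schwarz inequalities give $\Psi(\xi)\le(1+\epsilon)F_t(\xi,u,1)$ for every $u$. A successful estimate thus satisfies $\Psi(\hat\xi)\le(1+7\epsilon)\Psi^*$.

Let $\phi_i=\operatorname{sign}\hat\xi_i$, with $\operatorname{sign}0=1$, and call $i$ *wrong* if $\phi_is_i<0$. For a wrong index, replace $\hat\xi_i$ by $(\theta/20)\operatorname{sign}s_i$. By (15), this lowers $\Psi_i$ by at least $\theta|s_i|/10-\theta^2w_i/400$. On success, therefore,

$$\sum_{i\text{ wrong}}|s_i|\le\frac{\theta}{40}\sum_iw_i+\frac{70\epsilon}{\theta}\sum_i\psi_i.$$

The right side has expectation at most $0.092\,m/\theta$. By Cauchy–Schwarz, failure contributes at most $0.101\,m/\theta$ to the expectation of the left side. Hence

$$\mathbf E\sum_i\phi_is_i\ge(0.5-2\cdot0.193)\frac m\theta\ge\frac{m}{10\theta}. \tag{16}$$

*Counting the states.* Let $\omega$ be the state after the first $mr$ measurements. It determines each $\phi_i$ as a function $\phi_{\omega i}(\sigma)$. Put

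$$\chi_\omega(i,a,g)=\theta^{-3}\,\mathbf E_\sigma[\phi_{\omega i}h_{ag}],\qquad\Xi=\sum_{i,a}\chi_\omega(i,a,g_{ia}).$$

Inequality (16) says that $\mathbf E\Xi\ge mr/10$.

For any set $\mathcal I$ of at most $r^2$ pairs $(a,g)$, the moment bounds give $\mathbf E_\sigma(\sum_{\mathcal I}h_{ag})^2\le2\theta^2|\mathcal I|$. Therefore

$$\sum_{(a,g)\in\mathcal I}\chi_\omega(i,a,g)\le\sqrt{2r|\mathcal I|}. \tag{17}$$

Call a triple *heavy* for $\omega$ if $\chi_\omega(i,a,g)>1/40$. By (17) and $r>3200$, each state has at most $3200mr$ heavy triples.

Let $\kappa$ be the number of heavy triples among those presented. By (17) and Cauchy–Schwarz,

$$\Xi\le mr/40+\sqrt{2mr\kappa},\qquad\Xi\le\sqrt2\,mr.$$

The first bound is at most $mr/20$ when $\kappa\le mr/3200$. Thus $\kappa>mr/3200$ with probability at least $1/30$.

For a fixed state, a union bound over subsets of its heavy triples bounds the probability of presenting this many of them by $2^{3200mr}q^{-mr/3200}$. If there are $2^\mu$ states, it follows that

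$$\mu\ge mr\Big(\frac{\log_2q}{3200}-3200\Big)-5.$$

For suitable absolute constants, this is at least $cnb/\epsilon^2$. □

**Remark 10** *Suppose an estimator stores $s$ measurements and a number of further bits bounded by a fixed polynomial in $n$. Take $b$ to be a larger polynomial. Theorem 9 then gives $s=\Omega(n/\epsilon^2)$ whenever $\epsilon\le c$ and $\epsilon n/\ln n$ is sufficiently large. The proof uses the state at only one time. By Markov's inequality, it therefore extends to accuracy and memory in expectation, with different constants. Theorem 5 counts its additional memory in real numbers, and we have not analyzed their rounding.*

## 5 Conclusions

Under uncoupled LFT uncertainty, robust maximum likelihood estimation can be carried out recursively, to any relative accuracy in expected cost. Its expected memory stays bounded for all time, with or without forgetting, and no excitation condition is needed. The number of stored measurements is near-linear in the number of parameters. An estimator whose remaining state has polynomially many bits cannot in general store fewer, up to logarithmic factors, in the accuracy range of Remark 10.

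The bank used in Theorem 5 is large, so the simpler recursion of Theorem 3 is preferable when there are few parameters. Reducing the bank to near-linear size remains open. So does the treatment of closed-loop experiments, in which the data depend on the estimator's random choices.

## A Appendix

*Proof of Lemma 1*

Let $\mathcal Y$ be the set of matrices $Y$ in the definition of $\mathcal Q$. It is closed and convex. It is bounded because $\mathcal T$ contains a positive definite matrix. Hence $\mathcal Q$ is compact and convex.

For fixed $Y$, the supremum of $\operatorname{tr}(Y\Theta)$ over $\mathcal T$ is the value of a strictly feasible SDP in $(S,G,T)$. By strong duality, this value is at most one exactly when there is a dual feasible point of value at most one. The latter condition consists of linear and semidefinite constraints jointly in $Y$ and the dual variables. This gives the representation.

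If $VZV^T\prec\tau\Theta$ and $Y\in\mathcal Y$, then $\operatorname{tr}(ZV^TYV)\le\tau$. This proves one inequality in (3).

For the other, let $a>0$ be smaller than the right side of (3). The set

$$\mathcal O=\{W=W^T:\ W\prec\Theta\text{ for some }\Theta\in\mathcal T\}$$

is open and convex, contains zero, and does not contain $VZV^T/a$. Separation gives a symmetric $Y$ with

$$\operatorname{tr}(YW)\le1\ \text{ on }\mathcal O,\qquad\operatorname{tr}(YVZV^T)\ge a.$$

Since $\mathcal O$ is closed under subtraction of semidefinite matrices, $Y\succeq0$. Since its closure contains $\mathcal T$, we have $Y\in\mathcal Y$. This proves (3).

Finally, take $Z=zz^T$. The condition $Vzz^TV^T\prec\tau\Theta$ is equivalent to $z^TV^T\Theta^{-1}Vz<\tau$, so the right side of (3) equals $f(z)$. □

## References

[1] K. Ball, E.A. Carlen, and E.H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms." *Invent. Math.*, vol.115, pp.463-482, 1994.

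[2] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization.* Philadelphia: SIAM, 2001.

[3] J.L. Bentley and J.B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation." *J. Algorithms*, vol.1, pp.301-358, 1980.

[4] O. Bousquet and A. Elisseeff, "Stability and generalization." *J. Machine Learning Research*, vol.2, pp.499-526, 2002.

[5] G. Calafiore and L. El Ghaoui, "Robust maximum likelihood estimation in the linear model." *Automatica*, vol.37, 2001.

[6] M.B. Cohen, C. Musco, and J. Pachocki, "Online row sampling." *Theory of Computing*, vol.16, 2020.

[7] L. El Ghaoui and G. Calafiore, "Robust filtering for discrete-time systems with bounded noise and parametric uncertainty." *IEEE Trans. Aut. Control*, vol.46, 2001.

[8] L. El Ghaoui and H. Lebret, "Robust solutions to least-squares problems with uncertain data." *SIAM J. Matrix Anal. Appl.*, vol.18, pp.1035-1064, 1997.

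[9] A.J. Grove, N. Littlestone, and D. Schuurmans, "General convergence results for linear discriminant updates." *Machine Learning*, vol.43, 2001.

[10] A. Jambulapati, J.R. Lee, Y.P. Liu, and A. Sidford, "Sparsifying sums of norms." Proc. of *FOCS*, 2023. arXiv:2305.09049.

[11] J.A. Kelner and A. Levin, "Spectral sparsification in the semi-streaming setting." *Theory of Computing Systems*, vol.53, pp.243-262, 2013.

[12] A.H. Sayed, "A framework for state-space estimation with uncertain models." *IEEE Trans. Aut. Control*, vol.46, 2001.

[13] A.H. Sayed, A. Garulli, and S. Chandrasekaran, "A fast iterative solution for worst-case parameter estimation with bounded model uncertainties." Proc. of the *American Control Conference*, Albuquerque, 1997.

[14] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence." *J. Machine Learning Research*, vol.11, 2010.

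[15] T. Soma, K.C. Tung, and Y. Yoshida, "Online algorithms for spectral hypergraph sparsification." arXiv:2310.02643, 2023.
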